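# Sharp Sample Complexity of Reinforcement Learning with Approximate Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorizing a Markov decision process (MDP) can reduce the number of simulator calls needed to solve it. Lu et al. (2024) bound this number through a graph coloring of the factors. We show that the coloring can be dropped, and we identify the quantity that governs the sample complexity: the value $\Gamma_\omega$ of a fractional knapsack problem built from the factorization scheme $\omega$. When the components of the next state are conditionally independent, uniform sampling estimates the optimal Q-function within $\epsilon$, plus the misspecification bias, from
$$O\!\left(\frac{\Gamma_\omega+D_1\log(2/\delta)}{(1-\gamma)^3\epsilon^2}\right)$$
queries, where $D_1$ is the size of the largest scope. This holds for all $\epsilon\le(1-\gamma)^{-1}$. The bound is never worse in order than the earlier one, and can be smaller by a factor equal to the number of components. Correlated components add a term of order $1/\epsilon$. We prove a lower bound that matches up to an absolute constant, against adaptive algorithms, for every scheme in which each component depends on its own past and there are no more actions than states.

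## 1 Introduction

Reinforcement learning (RL) with a simulator requires a number of samples proportional to the number of state-action pairs. That number is exponential in the number of variables describing the system. Factored MDPs avoid this growth by assuming that each of $K$ components of the next state depends on a small set of current variables, called its scope.

Lu et al. (2024) extended this model to MDPs that factorize only approximately. They also observed that one simulator call can inform several components. Let $D_1\ge\dots\ge D_K$ count the configurations of the scopes, let $L_\omega$ be the logarithm of the number of configurations of their union, and let $H=(1-\gamma)^{-1}$. Their main theorem gives, for $\epsilon<1$, a transition sample complexity of order
$$\Big(\sum_{k\le\kappa_p}D_k\Big)\big(L_\omega+\log(2/\delta)\big)\frac{H^3}{\epsilon^2}.\tag{1}$$
Here $\kappa_p$ is the number of groups in an optimal coloring of the overlapping scopes, which is NP-hard to compute.

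Two factors in (1) can grow linearly with $K$. One is $\kappa_p$. The other is $L_\omega$, which is usually hidden in $\widetilde O(\cdot)$ although it is proportional to the number of variables. This paper determines how much of each is necessary.

### 1.1 Contributions

**A Sharper Model-Based Guarantee.** Theorem 1 replaces the coefficient of $H^3/\epsilon^2$ in (1) by $32(\Gamma_\omega+D_1\log(6/\delta))$, where $\Gamma_\omega\le D_1L_\omega$. The queries are uniform, the bias is unchanged, and every $\epsilon\le H$ is allowed. For correlated components our bound has an extra term of order $1/\epsilon$. We show by example that the estimator used in both papers needs some such term.

**A Matching Lower Bound for Each Scheme.** Theorem 3 applies to every scheme whose components depend on their own past. It matches Theorem 1 up to an absolute constant if $|\mathcal A|\le|\mathcal S|$, and up to $O(\log D_1)$ otherwise. In particular, the largest scope alone does not determine the complexity, even up to factors logarithmic in $K$.

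**Guarantees for Policies.** Theorem 2 gives near-optimal policies for all rewards at once. For the schemes above with bounded component sizes, its cost has the order of Theorem 1. Arbitrary correlations then add only a logarithmic factor.

### 1.2 Related Work

**Model-Based Learning with a Simulator.** Azar et al. (2012) obtained the tabular rate for $\epsilon\le1$, and Li et al. (2020) reached the full range of accuracy. Zurek and Chen (2026) removed the remaining extra logarithms, for both values and policies, and matched the result for nonadaptive sampling. For $K=1$, Theorem 1 recovers the order of their Q-function bound. Their leave-one-out argument uses independent rows of the empirical kernel, whereas the rows of a factored estimate share samples.

**Factored MDPs.** Upper bounds that sum over components appear in Osband and Van Roy (2014), Xu and Tewari (2020), Tian et al. (2020) and Chen et al. (2021). Tian et al. prove regret lower bounds for several classes of structures, treating $K$ as a logarithmic factor, and leave a full characterization open. We address the analogous question for value estimation with a simulator. The main results of Lu (2026) concern constrained problems with a finite policy library and single-factor queries. To our knowledge, (1) is the best earlier bound in our setting.

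**Techniques.** Our proofs draw on several existing ideas.

- Random designs that cover all scopes were used for causal networks by Acharya et al. (2018).
- Exponential transforms of values come from risk-sensitive control (Howard and Matheson, 1972).
- Our telescoping over components is a logarithmic version of that in Tian et al. (2020).
- Lemma 2 is a variant of a bound of Agrawal (2020) for non-identical samples.
- Lemma 3 is the nested moment argument familiar from the generalized random energy model (Derrida, 1985).
- The lower bound combines rare transitions, as in Azar et al. (2012), with a random codebook in the spirit of Wyner (1975).

## 2 Model and Background

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with rewards in $[0,1]$ and $\gamma\in(0,1)$. Write $\mathcal X=\mathcal S\times\mathcal A$ and $PV(x)=\sum_{s'}P(s'|x)V(s')$. The optimal Q-function solves $Q^*=r+\gamma PV^*$, where $V^*(s)=\max_aQ^*(s,a)$. Policies are stationary and deterministic, and their value functions are $Q^\pi$ and $V^\pi$. All values lie in $[0,H]$.

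A query at $x\in\mathcal X$ returns an independent draw from $P(\cdot|x)$. Logarithms are natural.

## 3 Approximate Factorization and Its Complexity

### 3.1 Factorization Schemes

Let $\mathcal X=\prod_i\mathcal X_i$ be a product of state and action coordinates with $|\mathcal X_i|\ge2$. For a set $Z$ of coordinates, $x[Z]\in\mathcal X[Z]$ denotes the restriction of $x$.

A scheme $\omega$ partitions the state coordinates into nonempty blocks $Z_1^S,\dots,Z_K^S$ and gives block $k$ a scope $Z_k$. Put
$$s_k=s[Z_k^S],\qquad S_k=|\mathcal X[Z_k^S]|,\qquad D_k=|\mathcal X[Z_k]|,$$
and order the components so that $D_1\ge\dots\ge D_K$. An element of $\mathcal X[Z_k]$ is a *cell* of component $k$. The scheme is *self-dependent* if $Z_k^S\subseteq Z_k$ for all $k$.

Let $P^{(k)}(\cdot|x)$ be the law of $s'_k$ under $P(\cdot|x)$. The transition approximation error is
$$\Delta^P_\omega=\max\Big\|P(\cdot|x)-\bigotimes_kP^{(k)}(\cdot|x^k)\Big\|_1,$$
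where the maximum runs over $x,x^1,\dots,x^K$ with $x^k[Z_k]=x[Z_k]$.

This is the quantity of Lu et al., measured in the $\ell_1$ norm that their proof uses. Their displayed definition takes the largest entry instead, which does not control the bias. For example, the uniform law on even-parity strings of $K$ bits is entrywise within $2^{-K}$ of the product of its marginals, yet a parity reward separates the two.

Reward learning is a separate step whose cost does not depend on $\epsilon$, and we leave it unchanged. We assume a function $\widehat r:\mathcal X\to[0,1]$ with $\|\widehat r-r\|_\infty\le\Delta^R_\omega$ is given, and all comparisons count transition queries. The misspecification bias is
$$\mathcal E_\omega=\gamma H^2\Delta^P_\omega+H\Delta^R_\omega.$$

Set $\chi=0$ if $P(\cdot|x)=\bigotimes_kP^{(k)}(\cdot|x)$ for every $x$, and $\chi=1$ otherwise. The case $\chi=0$ includes all factored MDPs. It also permits arbitrary dependence on variables outside the scopes.

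### 3.2 The Complexity of a Scheme

Let $\ell_k=\log|\mathcal X[Z_k\setminus\bigcup_{j<k}Z_j]|$, so that $L_\omega=\sum_k\ell_k$.

**Definition 1.** The complexity of $\omega$ is
$$\Gamma_\omega=\max\Big\{\sum_kD_kw_k:\ 0\le w_k\le\ell_k+S_k,\ \ \sum_kw_k\le L_\omega\Big\}.$$
We also write $\Gamma^+_\omega=\sum_kD_k(\ell_k+S_k)$.

A guarantee that holds at every $x$ must pay for $L_\omega$ nats of choice. Component $k$ can absorb about $\ell_k$ of them through the choice of a cell, and about $S_k$ through the choice of a test function on its output. Each nat costs $D_k$.

The maximum is attained by filling $w_1,w_2,\dots$ in order. Since $w_k=\ell_k$ is feasible,
$$\sum_kD_k\ell_k\le\Gamma_\omega\le\min\{D_1L_\omega,\Gamma_\omega^+\}.\tag{2}$$
For a self-dependent scheme, $w_k=\log S_k$ is also feasible. Hence
$$\Gamma_\omega\ge\sum_kD_k\log S_k,\qquad \Gamma^+_\omega\le\Big(1+\max_k\frac{S_k}{\log S_k}\Big)\Gamma_\omega.\tag{3}$$

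### 3.3 Illustrative Examples

In each example below, the state consists of $K$ bits and each bit depends on itself. The table gives the order of the coefficient of $H^3/\epsilon^2$ for fixed $\delta$. Theorem 3 shows that the last column is optimal.

| Further dependence | Bound (1) | $\Gamma_\omega$ |
|---|---|---|
| None | $K$ | $K$ |
| Every bit depends on one shared binary action | $K^2$ | $K$ |
| One bit depends on an action with $K$ values | $K^2$ | $K\log K$ |

## 4 Model-Based Reinforcement Learning with Uniform Sampling

### 4.1 Algorithm Design

A uniform point of $\mathcal X$ is uniform on every scope, however the scopes overlap. Each query can therefore serve all components.

**Algorithm 1.** The inputs are $\omega$, $\widehat r$, $N$ and $T$.

1. Draw $x_1,\dots,x_N$ independently and uniformly from $\mathcal X$. Query $y_i\sim P(\cdot|x_i)$.
2. Let $I_{k,z}=\{i:x_i[Z_k]=z\}$. Let $\widehat P_k(\cdot|z)$ be the empirical law of the $k$-th blocks $(y_{i,k})_{i\in I_{k,z}}$. If $I_{k,z}$ is empty, choose it arbitrarily.
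3. Set $\widehat P(\cdot|x)=\bigotimes_k\widehat P_k(\cdot|x[Z_k])$.
4. Run $T$ steps of Q-value iteration on $(\widehat P,\widehat r)$, starting from zero, and return $\widehat Q_T$.

As in Lu et al., planning takes place on the full state space. Our results concern the number of samples.

### 4.2 Sample Complexity Guarantees

The next two theorems are proved in Appendix B.

**Theorem 1.** Fix any MDP, any scheme $\omega$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Suppose $T\ge H\log(4H/\epsilon)$ and
$$N\ge32\Big(\Gamma_\omega+D_1\log\frac6\delta\Big)\frac{H^3}{\epsilon^2}+16\chi K\Big(\sum_kD_k\Big)\Big(L_\omega+\log\frac6\delta\Big)\frac{H^2}{\epsilon}.\tag{4}$$
Then $\|\widehat Q_T-Q^*\|_\infty\le\epsilon+\mathcal E_\omega$ with probability at least $1-\delta$.

**Theorem 2.** Fix any MDP, any scheme $\omega$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Suppose that either

- (a) $\chi=0$ and $N\ge32\big(\Gamma^+_\omega+D_1\log(6/\delta)\big)H^3/\epsilon^2$, or
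- (b) $N\ge32\sum_kD_k\big(S_k+\log(6KD_k/\delta)\big)H^3/\epsilon^2$.

There is an event of probability at least $1-\delta$, not depending on the reward, on which the empirical MDP $(\widehat P,\widehat r)$ satisfies $\|\widehat Q^\pi-Q^\pi\|_\infty\le\epsilon/2+\mathcal E_\omega$ for every policy $\pi$. On this event, each optimal policy of the empirical MDP is $(\epsilon+2\mathcal E_\omega)$-optimal in the true MDP.

**Comparison with the Earlier Bound.** By (2), the first term of (4) is at most $32D_1(L_\omega+\log(6/\delta))H^3/\epsilon^2$. Thus, for $\chi=0$, every scheme attains the rate that (1) gives when a single color suffices. Passing from $D_1L_\omega$ to $\Gamma_\omega$ is a further gain. The last two rows of the table isolate these two effects.

**Correlated Components.** The second term of (4) has no counterpart in (1). The proof of (1) applies Bernstein's inequality to the product estimate as if it were an average of independent samples. This can fail when correlated components share queries.

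To see this, take $\gamma=1/2$, $\delta=10^{-3}$, any $N$, and $K=N$ bits with empty scopes. Then $\kappa_p=D_1=1$ and $L_\omega=0$, so (1) does not depend on $K$, and both algorithms compute the same estimate. Let the next state be all ones with probability $4\delta/N$ and all zeros otherwise. Let $r(s)=\mathbf 1\{s\ne0\}$ be known. Then $\Delta^P_\omega\le8\delta$, so $\mathcal E_\omega\le0.016$.

With probability at least $1-e^{-4\delta}>\delta$, some sample is all ones. In that case $\widehat P(s'\ne0)\ge1-1/e$, and the error of the empirical Q-function exceeds $0.6$. So this estimator needs an extra term when $\chi=1$. We do not claim that ours is the smallest possible.

## 5 Minimax Lower Bounds

Call an algorithm *$(\epsilon,\delta)$-accurate for $\omega$* if it returns $\widehat Q$ with $\|\widehat Q-Q^*\|_\infty\le\epsilon$, with probability at least $1-\delta$, on every MDP with $\Delta^P_\omega=0$. The algorithm is given the reward, which may be any function into $[0,1]$. It may choose its queries adaptively. Proofs for this section are in Appendix C.

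**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $\omega$ be any self-dependent scheme, and let $\gamma\ge1/2$, $\epsilon\le cH$ and $\delta\le1/4$. An algorithm that is $(\epsilon,\delta)$-accurate for $\omega$ and makes at most $N$ queries must have
$$N\ge c\Big(\frac{\log|\mathcal S|}{L_\omega}\,\Gamma_\omega+D_1\log\frac1\delta\Big)\frac{H^3}{\epsilon^2}.$$

**The Minimax Rate.** We have $L_\omega\le\log|\mathcal X|$, $L_\omega\le K\log D_1$ and $|\mathcal S|\ge2^K$. Therefore
$$\frac{L_\omega}{\log|\mathcal S|}\le\min\Big\{1+\frac{\log|\mathcal A|}{\log|\mathcal S|},\ \log_2D_1\Big\}.$$
For every self-dependent scheme with $|\mathcal A|\le|\mathcal S|$, in the range of Theorem 3, the minimax sample complexity is thus
$$\Theta\Big(\big(\Gamma_\omega+D_1\log(1/\delta)\big)H^3/\epsilon^2\Big).$$
By (3), this is at least of order $\sum_kD_kH^3/\epsilon^2$, although every query reveals all $K$ components.

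**Local Rewards.** The rewards used to prove Theorem 3 depend on the whole state. Restricting the reward can make a particular scheme easier. It does not remove the linear dependence on $K$ in general.

**Proposition 4.** There is an absolute constant $c>0$ such that the following holds for $\gamma\ge1/2$, $\epsilon\le cH$ and every integer $1\le h\le H$. There are a scheme with $K=2^{h+1}-1$ and all $D_k=4$, and a reward equal to one state bit, for which estimating $Q^*$ within $\epsilon$ with probability $3/4$ requires $cKH^3/\epsilon^2$ queries.

Theorem 1 matches this bound, since $\Gamma_\omega\le4K\log4$ for that scheme.

## 6 Conclusion

Uniform sampling followed by empirical planning is minimax optimal for estimating $Q^*$ under every self-dependent factorization with $|\mathcal A|\le|\mathcal S|$, and $\Gamma_\omega$ gives the rate. We have not determined the exact rate for schemes without self-dependence, or the best lower-order term under correlation. It also remains open whether policy learning and model-free methods can attain $\Gamma_\omega$ when the components have large alphabets.

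## References

- Acharya, J., Bhattacharyya, A., Daskalakis, C., and Kandasamy, S. (2018). Learning and testing causal models with interventions. arXiv:1805.09697.
- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. arXiv:1904.02291.
- Azar, M. G., Munos, R., and Kappen, B. (2012). On the sample complexity of reinforcement learning with a generative model. arXiv:1206.6461.
- Chen, X., Hu, J., Li, L., and Wang, L. (2021). Efficient reinforcement learning in factored MDPs with application to constrained RL. arXiv:2008.13319.
- Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lettres*, 46.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20.
- Howard, R. A. and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science*, 18.
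- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Lu, C. (2026). A minimax theory for strictly feasible reinforcement learning in factored CMDPs. arXiv:2612.09261.
- Lu, C., Shi, L., Chen, Z., Wu, C., and Wierman, A. (2024). Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591; also *ICML* 2025. Our comments refer to the arXiv version.
- Osband, I. and Van Roy, B. (2014). Near-optimal reinforcement learning in factored MDPs. arXiv:1403.3741.
- Tian, Y., Qian, J., and Sra, S. (2020). Towards minimax optimal reinforcement learning in factored Markov decision processes. arXiv:2006.13405.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21.
- Xu, Z. and Tewari, A. (2020). Reinforcement learning in factored MDPs: Oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. arXiv:2002.02302.
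- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

# Appendices

## A Preliminary Definitions and Lemmas

We use two standard inequalities.

- The variational inequality states that $\mathbb E_qg\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^g$.
- Finner's inequality (Finner, 1992) concerns nonnegative functions $h_I$ of independent variables, where $h_I$ depends only on the variables indexed by $I$. If $a_I\ge0$ and $\sum_{I\ni i}a_I\le1$ for every $i$, then $\mathbb E\prod_Ih_I^{a_I}\le\prod_I(\mathbb Eh_I)^{a_I}$.

For $\lambda\ne0$ and $v\in[0,H]$, define
$$\psi_\lambda(v)=\lambda^{-1}\log\big(1+(e^{\lambda H}-1)v/H\big).$$
This function is increasing and fixes $0$ and $H$. For $\lambda>0$ it is concave and at least $v$. For $\lambda<0$ it is convex and at most $v$. Hoeffding's lemma, applied to a $\{0,H\}$-valued variable with mean $v$, gives $|\psi_\lambda(v)-v|\le|\lambda|H^2/8$.

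**Lemma 1.** Let two MDPs have kernels $\bar P,\widehat P$ and a common reward $r\in[0,1]$. Let $\bar Q,\widehat Q$ be their optimal Q-functions, or their Q-functions for a common policy. Let $\bar V$ be the value function corresponding to $\bar Q$. If $\lambda>0$, $b\ge0$ and
$$\widehat P\psi_\lambda(\bar V)\le\psi_\lambda(\bar P\bar V)+b,\qquad\widehat P\psi_{-\lambda}(\bar V)\ge\psi_{-\lambda}(\bar P\bar V)-b,\tag{5}$$
then $\|\widehat Q-\bar Q\|_\infty\le\lambda H^2/8+\gamma Hb$.

*Proof.* Write $\bar Q=(1-\gamma)(Hr)+\gamma\bar P\bar V$. Concavity and (5) give
$$\psi_\lambda(\bar Q)\ge(1-\gamma)\psi_\lambda(Hr)+\gamma\psi_\lambda(\bar P\bar V)\ge r+\gamma\widehat P\psi_\lambda(\bar V)-\gamma b.$$
Since $\psi_\lambda$ is increasing, it commutes with maximization over actions. Hence the Bellman operator of $\widehat P$ maps $\psi_\lambda(\bar Q)+\gamma Hb$ to a function no larger than it. By monotonicity and contraction,
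$$\widehat Q\le\psi_\lambda(\bar Q)+\gamma Hb\le\bar Q+\lambda H^2/8+\gamma Hb.$$
The same argument with $\psi_{-\lambda}$ and reversed inequalities gives the lower bound. ∎

**Lemma 2.** Let $y_1,\dots,y_M$ be independent on an alphabet of size $S$. Let $p$ be their average law and $\widehat p$ their empirical law. Then $\mathbb E\exp\big(\frac M2\mathrm{KL}(\widehat p\|p)\big)\le e^{2S}$.

*Proof.* Let $n_y$ be the count of symbol $y$ and $\mu_y=Mp(y)$. Discard symbols with $\mu_y=0$. Then $M\,\mathrm{KL}(\widehat p\|p)=\sum_yh_y(n_y)$, where $h_y(n)=n\log(n/\mu_y)-n+\mu_y$.

For $t\ge0$ put $E_{y,t}(n)=t^ne^{-\mu_y(t-1)}$, with $0^0=1$. For any numbers $t_y\ge0$, independence and $u\le e^{u-1}$ give
$$\mathbb E\prod_yE_{y,t_y}(n_y)=e^{-\sum_y\mu_y(t_y-1)}\prod_i\mathbb E\,t_{y_i}\le1.\tag{6}$$

Given $n$, choose $a$ between $\mu_y$ and $n$ with $h_y(a)=\lfloor h_y(n)\rfloor$. Then $E_{y,a/\mu_y}(n)\ge E_{y,a/\mu_y}(a)=e^{h_y(a)}$. Consequently
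$$e^{h_y(n)/2}\le\sum_{a\ge0:\ h_y(a)\in\mathbb Z}e^{(1-h_y(a))/2}E_{y,a/\mu_y}(n).$$
The function $h_y$ takes the value zero once and each positive value at most twice. So the coefficients sum to at most $e^{1/2}(1+2\sum_{j\ge1}e^{-j/2})<e^2$. Multiply over $y$, expand, and apply (6). ∎

**Lemma 3.** Let $\emptyset=U_0\subseteq\dots\subseteq U_K$ be sets of coordinates, $(\mathcal F_k)$ a filtration, and $0<t_1\le\dots\le t_K$. Suppose $Y_k(x)$ is $\mathcal F_k$-measurable, depends on $x$ only through $x[U_k]$, and satisfies $\mathbb E[e^{t_kY_k(x)}|\mathcal F_{k-1}]\le e^{b_k}$. Then, with probability at least $1-\delta$,
$$\max_x\sum_kY_k(x)\le\sum_k\frac{b_k+\log|\mathcal X[U_k\setminus U_{k-1}]|}{t_k}+\frac{\log(1/\delta)}{t_1}.$$

*Proof.* Let $c_k$ be the part of the sum on the right with indices at least $k$. Put $R_{K+1}=0$, and let $R_k$ be the maximum of $Y_k+R_{k+1}$ over the coordinates in $U_k\setminus U_{k-1}$.

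We show by backward induction that $\mathbb E[e^{t_kR_k}|\mathcal F_{k-1}]\le e^{t_kc_k}$ for each $x[U_{k-1}]$. Since $t_k\le t_{k+1}$, the induction hypothesis and Jensen's inequality give $\mathbb E[e^{t_kR_{k+1}}|\mathcal F_k]\le e^{t_kc_{k+1}}$. For $k=K$ this is trivial. Bound the maximum of exponentials by their sum and apply the hypothesis on $Y_k$. This completes the induction. Markov's inequality for $e^{t_1R_1}$ finishes the proof. ∎

## B Proofs of Theorems 1 and 2

Put $\delta'=\delta/6$ and $\Delta=\Delta^P_\omega/2$.

**Lemma 4** (proof in Appendix D.1). If $N\ge32\sum_kD_k\ell_k+8D_1\log(1/\delta')$, then with probability at least $1-2\delta'$ every cell satisfies $|I_{k,z}|\ge N/(2D_k)$.

The hypothesis holds in both theorems, by (2), $\ell_k\le\log D_k$ and $H^3/\epsilon^2\ge1$. From now on we condition on query points $x_1,\dots,x_N$ that satisfy the conclusion. Define
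$$\bar P_k(\cdot|z)=\frac1{|I_{k,z}|}\sum_{i\in I_{k,z}}P^{(k)}(\cdot|x_i),\qquad\bar P(\cdot|x)=\bigotimes_k\bar P_k(\cdot|x[Z_k]).$$
Let $\bar Q$ and $\bar V$ be the optimal value functions of $(\bar P,\widehat r)$. They are deterministic under the conditioning.

Each row of $\bar P$ is a mixture of the products in the definition of $\Delta^P_\omega$. Hence $|(P-\bar P)V|\le H\Delta$ whenever $0\le V\le H$. Contraction gives
$$\|Q^*-\bar Q\|_\infty\le H\Delta^R_\omega+\gamma H^2\Delta.\tag{7}$$
The same bound holds for the Q-functions of each fixed policy.

The law $P(\cdot|x_i)$ is within total variation $\Delta$ of the product of its marginals. Independently over $i$, couple $y_i$ with a draw $y_i^\circ$ from that product so that $\mathbb P(y_i\ne y_i^\circ)\le\Delta$. Let $\widehat P^\circ$ be the estimate built from the $y_i^\circ$. When $\chi=0$ we take $y_i^\circ=y_i$.

**Lemma 5** (proof in Appendix D.2). Each of the following holds with probability at least $1-\delta'$.

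- (i) For a fixed $f:\mathcal S\to(0,\infty)$, we have $\widehat P^\circ\log f\le\log\bar Pf+\beta$ on all of $\mathcal X$, where $\beta=(12\Gamma_\omega+4D_1\log(1/\delta'))/N$.
- (ii) $\max_x\mathrm{KL}(\widehat P^\circ(\cdot|x)\|\bar P(\cdot|x))\le(8\Gamma^+_\omega+4D_1\log(1/\delta'))/N$.

**Lemma 6** (proof in Appendix D.3). Let $\rho=2\sum_kD_k/N$ and $u=L_\omega+\log(1/\delta')$. For a fixed $W:\mathcal S\to[0,1]$, with probability at least $1-\delta'$ we have $(\widehat P-\widehat P^\circ)W\le\Delta+2K\rho u$ on all of $\mathcal X$.

*Proof of Theorem 1.* Take $\lambda=\sqrt{8\beta/H}$. The two functions $f_\pm=1+(e^{\pm\lambda H}-1)\bar V/H$ are positive and satisfy
$$\log f_\pm=\pm\lambda\psi_{\pm\lambda}(\bar V),\qquad\log\bar Pf_\pm=\pm\lambda\psi_{\pm\lambda}(\bar P\bar V).$$
Apply Lemma 5(i) to both. If $\chi=1$, also apply Lemma 6 to $\psi_\lambda(\bar V)/H$ and to $1-\psi_{-\lambda}(\bar V)/H$. Including Lemma 4, the total failure probability is at most $6\delta'=\delta$.

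On the remaining event, (5) holds with $b=\beta/\lambda+\chi H(\Delta+2K\rho u)$. By Lemma 1, the optimal empirical Q-function satisfies
$$\|\widehat Q-\bar Q\|_\infty\le\sqrt{H^3\beta/2}+\gamma H^2\Delta+2\chi H^2K\rho u.$$
Condition (4) bounds the first term by $\epsilon/2$ and the last by $\epsilon/4$. Value iteration contributes at most $\gamma^TH\le\epsilon/4$. Adding (7) and using $2\Delta=\Delta^P_\omega$ proves the theorem. ∎

*Proof of Theorem 2.* Put $\beta_0=\epsilon^2/(4H^3)$. We first show that, with conditional probability at least $1-\delta'$,
$$\max_x\mathrm{KL}(\widehat P(\cdot|x)\|\bar P(\cdot|x))\le\beta_0.\tag{8}$$
In case (a), this follows from Lemma 5(ii).

In case (b), apply Lemma 2 and Markov's inequality to each cell, with failure probability $\delta'/(KD_k)$. A union bound gives, for all $k$ and $z$,
$$\mathrm{KL}(\widehat P_k(\cdot|z)\|\bar P_k(\cdot|z))\le\frac{4D_k}N\Big(2S_k+\log\frac{KD_k}{\delta'}\Big).$$
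This step uses no independence between components. Summing over $k$ gives (8).

By the variational inequality, (8) implies $\widehat P\log f\le\log\bar Pf+\beta_0$ for all positive $f$ at once. So (5) holds with $b=\beta_0/\lambda$ for every policy and reward. Lemma 1 with $\lambda=\sqrt{8\beta_0/H}$ gives $\|\widehat Q^\pi-\bar Q^\pi\|_\infty\le\epsilon/2$, and (7) yields the first claim. Applying that claim to a true optimal policy and to an empirical optimal policy yields the second. ∎

## C Proofs of Theorem 3 and Proposition 4

We may assume $\delta\le e^{-16}$. Indeed, the entrywise median of a constant number of independent runs reduces a failure probability of $1/4$ to $e^{-16}$.

### C.1 Proof of Theorem 3

**Step 1. A family of MDPs.** Identify block $k$ with the cyclic group $\mathbb Z_{S_k}$. A *clock* is a pair $c=(k,y)$ with $1\le y<S_k$. Let $e_c\in\mathcal S$ be the shift of block $k$ by $y$. Fix a set of clocks with positive weights $\nu_c$ summing to one. Put
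$$\alpha=10^{-4},\qquad\eta=\frac{800\epsilon}{\alpha H}.$$
The restriction on $\epsilon$ lets us assume $\eta\le1/2$.

The unknown parameters are numbers $\theta_{c,z}\in[-1,1]$, one for each clock $c=(k,y)$ and each cell $z$ of component $k$. At $x=(s,a)$ the clocks ring independently, and clock $c$ rings with probability
$$\frac{\alpha\nu_c}H\big(1+\eta\theta_{c,x[Z_k]}\big).$$
The next state is $s$ plus the sum of $e_c$ over the clocks that ring. By self-dependence, this kernel $P_\theta$ has $\Delta^P_\omega=0$.

The reward is specified by signs $\sigma(s)\in\{\pm1\}$ and nonempty sets $\mathcal A_s\subseteq\mathcal A$. It equals $r_\sigma(s)=(3+\sigma(s))/4$ if $a\in\mathcal A_s$, and zero otherwise. Let $V_\theta$ be the optimal value function, and define
$$F_\theta(s)=\max_{a\in\mathcal A_s}\sum_{c=(k,y)}\nu_c\,\theta_{c,(s,a)[Z_k]}\big(\sigma(s+e_c)-\sigma(s)\big)\in[-2,2].$$

**Lemma 7** (proof in Appendix D.4). $\|V_\theta-V_0-\frac14\gamma\alpha\eta HF_\theta\|_\infty\le12\alpha^2\eta H$.

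**Step 2. Reduction to estimating $F_\theta$.** The function $V_0$ is known. So an accurate algorithm yields $\widehat F:\mathcal S\to[-2,2]$ such that, with probability at least $1-\delta$,
$$\|\widehat F-F_\theta\|_\infty\le\frac{8\epsilon}{\alpha\eta H}+96\alpha<\frac1{50}.\tag{9}$$

We let each query reveal which clocks rang, which can only help the algorithm. The likelihood of the transcript is then a product of one factor per parameter $\theta_{c,z}$, even when the queries are adaptive.

Bernoulli laws with means $p,q$ have relative entropy at most $(p-q)^2/(q(1-q))$. Hence, between any two values of its parameter, one observation of clock $c$ has relative entropy at most
$$\kappa_c=9\alpha\eta^2\nu_c/H.$$

**Step 3. Two lower bounds.** Suppose that (9) holds with probability at least $1-\delta$ on every MDP of this family, using at most $N$ queries. There are absolute constants $c_1>0$ and $S_0$ for which the following hold.

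**Lemma 8** (proof in Appendix D.5). With $\mu=\min\{|\mathcal S|,D_1\}$, we have $N\ge c_1D_1\log(\mu/\delta)\,H/\eta^2$.

**Lemma 9** (proof in Appendix D.6). If $|\mathcal S|\ge S_0$ and $D_1\le|\mathcal S|^{1/2}$, then $N\ge c_1\frac{\log|\mathcal S|}{L_\omega}\Gamma_\omega\,H/\eta^2$.

Note that $H/\eta^2$ is a constant multiple of $H^3/\epsilon^2$. If Lemma 9 applies, the two lemmas together give the theorem. Otherwise $\log|\mathcal S|=O(\log\mu)$, because $\mu\ge2$. By (2), $\frac{\log|\mathcal S|}{L_\omega}\Gamma_\omega\le D_1\log|\mathcal S|$, so Lemma 8 alone suffices. ∎

### C.2 Proof of Proposition 4

Take a complete binary tree with $n=2^h$ leaves, and a single action. Every node is a component and carries a binary flag. The next flag of an internal node is the OR of its children's flags. The reward is the root flag.

Leaf $k$ also carries a label $b_k\in\{0,1\}$ that never changes. A raised leaf flag stays raised. Otherwise it is raised with probability $1-\exp(-(1+\eta\theta_kb_k)/(nH))$. Here $\theta\in\{\pm1\}^n$ is unknown and, in this proof only, $\eta=3200\epsilon/H\le1/2$. Every scope has four configurations.

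Start with labels $b$ and no raised flags, and put $v=(1+\eta\langle\theta,b\rangle/n)/H\le2/H$. The first flag appears at a geometric time with parameter $1-e^{-v}$. It reaches the root $h$ steps later. Thus
$$V=H\gamma^{h+1}\frac{1-e^{-v}}{1-\gamma e^{-v}},\qquad\frac{dV}{dv}=\frac{\gamma^{h+1}e^{-v}}{(1-\gamma e^{-v})^2}\ge\frac{H^2}{200}.$$
The inequality uses $\gamma^{h+1}\ge1/8$, $v\le1$ and $1-\gamma e^{-v}\le3/H$.

If $\theta$ and $\theta'$ differ in more than $n/8$ places, some $b$ has $|\langle\theta-\theta',b\rangle|>n/8$. Their values then differ by more than $2\epsilon$. So an accurate algorithm recovers $\theta$ with an expected error fraction of at most $1/8+e^{-16}<1/4$.

Flipping one $\theta_k$ changes the law of any query by relative entropy at most $\kappa=O(\eta^2/(nH))$. If $N\le1/(2\kappa)$, the chain rule and Pinsker's inequality bound the total variation between the two transcripts by $1/2$. For uniform $\theta$, each coordinate is then misclassified with probability at least $1/4$. Hence $N>1/(2\kappa)=\Omega(KH^3/\epsilon^2)$. ∎

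## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 4

Regard cells as partial assignments of the coordinates. List the distinct ones in order of the first component in which they occur. Since $1+|\mathcal X_i|\le|\mathcal X_i|^2$, the first $k$ components have at most $e^{2(\ell_1+\dots+\ell_k)}$ distinct cells.

Suppose the $m$-th cell first occurs in component $k$. We have $\sum_jD_j\ell_j\ge D_k(\ell_1+\dots+\ell_k)$. By Chernoff's bound, the cell receives fewer than $N/(2D_k)$ queries with probability at most
$$e^{-N/(8D_k)}\le\delta'e^{-4(\ell_1+\dots+\ell_k)}\le\delta'/m^2.$$
Sum over $m$. ∎

### D.2 Proof of Lemma 5

Let $\mathcal F_k$ be generated by the first $k$ blocks of all the $y_i^\circ$. Put $t_k=N/(4D_k)$, so that $t_k\le|I_{k,z}|/2$. Let $J_k(x)$ be the relative entropy of $\widehat P^\circ_k(\cdot|x[Z_k])$ with respect to $\bar P_k(\cdot|x[Z_k])$. The blocks are independent, so Lemma 2 gives
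$$\mathbb E[e^{t_kJ_k(x)}|\mathcal F_{k-1}]\le e^{2S_k}.\tag{10}$$
Lemma 3 with $Y_k=J_k$ and $U_k=\bigcup_{j\le k}Z_j$ proves (ii).

For (i), fix $x$. Let $f_k(s_1,\dots,s_k)$ be the average of $f$ over the remaining blocks under $\bar P(\cdot|x)$. Thus $f_0=\bar Pf(x)$ and $f_K=f$. Let $g_k(s_k)$ be the average of $\log(f_k/f_{k-1})$ over $s_1,\dots,s_{k-1}$ under $\widehat P^\circ(\cdot|x)$. Put $\xi_k(x)=\widehat P_k^\circ g_k$, where the cell $z=x[Z_k]$ is understood. These terms telescope:
$$\widehat P^\circ\log f(x)-\log\bar Pf(x)=\sum_k\xi_k(x).$$

The function $g_k$ is $\mathcal F_{k-1}$-measurable. Since $\bar P_kf_k=f_{k-1}$, Jensen's inequality gives $\bar P_ke^{g_k}\le1$. The variational inequality then gives $\xi_k(x)\le J_k(x)$. Also, with $M=|I_{k,z}|$, the AM–GM inequality gives
$$\mathbb E[e^{M\xi_k(x)}|\mathcal F_{k-1}]=\prod_{i\in I_{k,z}}P^{(k)}e^{g_k}(x_i)\le(\bar P_ke^{g_k})^M\le1.\tag{11}$$
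By Jensen's inequality, the bound $1$ persists with $t_k$ in place of $M$.

Let $j\ge0$ be the largest index with $\sum_{k\le j}(\ell_k+S_k)\le L_\omega$. Then $j<K$. Apply Lemma 3 with the following choices.

- For $k\le j$, take $Y_k=J_k$, $U_k=\bigcup_{i\le k}Z_i$ and $b_k=2S_k$, using (10).
- For $k>j$, take $Y_k=\xi_k$, $U_k=\bigcup_{i\le K}Z_i$ and $b_k=0$, using (11).

With probability at least $1-\delta'$, we obtain
$$\max_x\sum_k\xi_k(x)\le\frac4N\Big(\sum_{k\le j}D_k(\ell_k+2S_k)+D_{j+1}L_\omega+D_1\log\frac1{\delta'}\Big).$$
The greedy solution in Definition 1 fills the first $j$ components and places total weight $L_\omega$ on the first $j+1$. So $\Gamma_\omega$ is at least $\sum_{k\le j}D_k(\ell_k+S_k)$ and at least $D_{j+1}L_\omega$. The first two terms in the bracket therefore total at most $3\Gamma_\omega$. ∎

### D.3 Proof of Lemma 6

Fix $x$. Let $I=(i_1,\dots,i_K)$ range over $\prod_kI_{k,x[Z_k]}$, with uniform weights $w_I$. Then
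$$(\widehat P-\widehat P^\circ)W(x)=\sum_Iw_Ig_I,\qquad g_I=W\big((y_{i_k,k})_k\big)-W\big((y^\circ_{i_k,k})_k\big).$$
Let $n_I$ count the pairs $j<k$ with $i_j=i_k$. The lower bounds on the cell counts give $\sum_{I\ni i}w_I\le\rho$ for each $i$, and $\sum_Iw_In_I\le K\rho$.

We have $|g_I|\le1$ and $\mathbb Eg_I^2\le K\Delta$. Each argument of $W$ consists of independent pieces, one for each distinct index in $I$. An index used once contributes the same law to both arguments. A repeated index contributes laws within total variation $\Delta$. Hence $|\mathbb Eg_I|\le\Delta n_I$.

Since $e^v\le1+v+v^2$ for $|v|\le1$, it follows that $\log\mathbb Ee^{g_I/K}\le\Delta(n_I+1)/K$. Finner's inequality with $a_I=w_I/\rho$ gives
$$\log\mathbb E\exp\Big(\frac1{K\rho}\sum_Iw_Ig_I\Big)\le\frac{\Delta(K\rho+1)}{K\rho}.$$
By Markov's inequality, $\sum_Iw_Ig_I\le\Delta+K\rho(\Delta+u)$ except with probability $e^{-u}$. Use $\Delta\le1\le u$ and take a union bound over the $e^{L_\omega}$ values of $x[\bigcup_kZ_k]$. ∎

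### D.4 Proof of Lemma 7

Some clock rings with probability at most $2\alpha/H$. So every function $W$ satisfies
$$|P_\theta W(s,a)-W(s)|\le\frac{2\alpha}H(\max W-\min W).\tag{12}$$
In particular, changing the action changes $P_\theta V_\theta$ by at most $4\alpha<1/2$. Only actions in $\mathcal A_s$ can therefore be optimal. The Bellman equation and (12) also give $\|V_0-Hr_\sigma\|_\infty\le2\alpha H$.

Put $U=V_\theta-V_0$. Since $P_0$ does not depend on the action,
$$U(s)=\gamma\max_{a\in\mathcal A_s}\big\{(P_\theta-P_0)V_0+P_\theta U\big\}(s,a).$$
The rows of $P_\theta$ and $P_0$ are within total variation $\alpha\eta/H$, so $\|U\|_\infty\le\alpha\eta H$. Applying (12) to $U$ gives
$$\Big|U(s)/H-\gamma\max_{a\in\mathcal A_s}(P_\theta-P_0)V_0(s,a)\Big|\le4\alpha^2\eta.\tag{13}$$

Now change the clock probabilities one at a time. This gives
$$(P_\theta-P_0)V_0(x)=\frac{\alpha\eta}H\sum_c\nu_c\theta_{c,x[Z_k]}\,\mathbb E\big[V_0(s^c+e_c)-V_0(s^c)\big],$$
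where $s^c$ is $s$ shifted by the other clocks. We have $s^c=s$ except with probability at most $2\alpha/H$. So each expectation is within $4\alpha+4\alpha H\le8\alpha H$ of $H(\sigma(s+e_c)-\sigma(s))/4$. Substituting into (13) proves the lemma. ∎

### D.5 Proof of Lemma 8

**Step 1. The instance.** Use only the clock $c=(1,1)$, and write $\kappa=\kappa_c$. Represent $s_1$ in $\{0,\dots,S_1-1\}$. Set $\sigma(s)=-1$ for even $s_1$ and $\sigma(s)=1$ for odd $s_1$.

Write a cell of component 1 as $(z^S,z^A)$, its state and action parts, and correspondingly $D_1=D^SD^A$. Call $z^S$ *active* if its $s_1$ is even and at most $S_1-2$. At least a third of the $z^S$ are active. Each has $|\mathcal S|/D^S$ extensions to a full state.

For each active $z^S$, form $g=\min\{|\mathcal S|/D^S,D^A\}$ disjoint groups of $n=\lfloor D^A/g\rfloor$ cells with that state part. Give each group its own extension $s$ of $z^S$. Let $\mathcal A_s$ consist of the actions for which $(s,a)[Z_1]$ lies in the group. At all other states let $\mathcal A_s=\mathcal A$. The total number $M$ of groups satisfies $M\ge\mu/3$ and $Mn\ge D_1/6$.

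Independently for each group, set all its parameters to zero with probability $1/2$. Otherwise set one uniformly chosen parameter to one and the rest to zero. Parameters outside the groups are zero. At the group's state, $F_\theta$ equals $0$ in the first case and $2$ in the second. So (9) identifies the case for every group.

**Step 2. Many groups stay undecided.** Given the transcript, the groups are independent. The posterior odds that group $i$ is nonzero are $R_i=\frac1n\sum_zR_{i,z}$, where $R_{i,z}$ is the likelihood ratio for its cell $z$.

Let $N_i$ count the queries in group $i$, and let $\mathbb E_0$ condition on that group being zero. Jensen's inequality and the chain rule give
$$\mathbb E_0[-\log R_i]\le\kappa\,\mathbb E_0N_i/n\le2\kappa\,\mathbb EN_i/n.$$
Also $\mathbb E_0R_i=1$ and $|\log R|\le-\log R+2R$. Thus the average over $i$ of $\mathbb E_0|\log R_i|$ is at most $2+2t$, where $t=\kappa N/(Mn)$.

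Let $Y$ count the groups with $|\log R_i|\le4+4t$. Each group is zero with probability $1/2$, so Markov's inequality gives $\mathbb EY\ge M/4$.

**Step 3. The failure probability.** Any guess about one of these $Y$ groups is wrong with posterior probability at least $q=\frac12e^{-4-4t}$. By concavity in $Y\in[0,M]$,
$$\delta\ge\mathbb E[1-(1-q)^Y]\ge\tfrac14\big(1-(1-q)^M\big)\ge\tfrac18\min\{1,qM\}.$$
Hence $4t\ge\log(\mu/\delta)-4-\log48\ge\frac12\log(\mu/\delta)$, using $\delta\le e^{-16}$. It follows that $N=tMn/\kappa\ge D_1\log(\mu/\delta)/(48\kappa)$. ∎

### D.6 Proof of Lemma 9

After too few queries, many parameters retain some posterior randomness. We show that a random reward provides states at which this randomness adds up with a common sign.

**Step 1. Choosing the clocks.** Let $b=\frac18\log|\mathcal S|$, and take $S_0$ large enough that $b\ge2$. Solve the problem in Definition 1 greedily with budget $b$ in place of $L_\omega$. By scaling, its value is at least $(b/L_\omega)\Gamma_\omega$.

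The first weight is at least $2$, and only the last positive weight can be smaller than $2$. If it is, discard it, which loses at most half of the value. Call the remaining weights $w'_1,\dots,w'_{k^*}\ge2$. For $k\le k^*$, define integers $m_k,n_k$ as follows.

- If $S_k\ge\ell_k$, let $m_k=\min\{S_k-1,\lfloor w_k'\rfloor\}$ and $n_k=1$.
- Otherwise, let $m_k=1$ and $n_k=\lfloor e^{w'_k/2}\rfloor$.

Since $w'_k\le\ell_k+S_k$, in both cases $n_k\le e^{\ell_k}$ and $w_k:=m_k(1+\log n_k)\in[w'_k/4,w'_k]$. Therefore
$$G:=\sum_{k\le k^*}D_kw_k\ge\frac{\log|\mathcal S|}{64L_\omega}\Gamma_\omega,\qquad B:=\prod_{k\le k^*}n_k2^{m_k}\le|\mathcal S|^{1/8},\qquad m:=\sum_{k\le k^*}m_k\le b.$$

Use the $m$ clocks $c=(k,y)$ with $k\le k^*$ and $y\le m_k$, with weights $\nu_c=D_k(1+\log n_k)/G$. There are at most $mD_1$ parameters. It suffices to derive a contradiction from
$$N\le\frac{HG}{18\alpha\eta^2}.\tag{14}$$

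Choose all $\theta_{c,z}\in\{\pm1\}$, all signs $\sigma(s)$, and actions $\pi(s)\in\mathcal A$ independently and uniformly. Let $\mathcal A_s=\{\pi(s)\}$. Put $x_s=(s,\pi(s))$ and $u_s=(\sigma(s+e_c))_c$. Then $F_\theta(s)=\langle\theta,v_s\rangle$, where
$$v_s(c,z)=\nu_c\mathbf 1\{x_s[Z_k]=z\}\big(u_s(c)-\sigma(s)\big),\qquad\|v_s\|_1\le2.$$
Let $\mathcal T$ denote the transcript, together with $\sigma$, $\pi$ and the algorithm's randomness.

**Step 2. The remaining randomness.** Given $\mathcal T$, the parameters are independent. Let $\Lambda_{c,z}$ be the posterior log-odds of $\theta_{c,z}=1$. Since $t\tanh(t/2)\ge|t|-1$,
$$\mathbb E|\Lambda_{c,z}|-1\le\mathbb E[\Lambda_{c,z}\tanh(\Lambda_{c,z}/2)]=\mathbb E[\theta_{c,z}\Lambda_{c,z}].$$
By the chain rule, the right side is at most $\kappa_c$ times the expected number of queries in cell $z$. Averaging over $z$ and using (14) gives
$$\frac1{D_k}\sum_z\mathbb E|\Lambda_{c,z}|\le1+\frac{\kappa_cN}{D_k}\le\frac{3+\log n_k}2.$$
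Call $(c,z)$ *undecided* if $|\Lambda_{c,z}|\le3+\log n_k$. By Markov's inequality,
$$\sum_z\mathbb P\big((c,z)\text{ is undecided}\big)\ge D_k/2.\tag{15}$$
Both signs of an undecided parameter have posterior probability at least $1/(22n_k)$.

We can therefore realize the law of $\theta$ given $\mathcal T$ as follows. Draw a vector $\zeta$ with independent entries, independently of $\mathcal T$. The entry $\zeta_{c,z}$ takes each of the values $\pm1$ with probability $1/(22n_k)$ and is zero otherwise.

- If $(c,z)$ is undecided, set $\theta_{c,z}=\zeta_{c,z}$ when $\zeta_{c,z}\ne0$. When $\zeta_{c,z}=0$, draw $\theta_{c,z}$ from the remaining posterior mass.
- If $(c,z)$ is decided, draw $\theta_{c,z}$ from its posterior, independently of $\zeta$.

**Step 3. A selector aligned with $\zeta$.** Given $\zeta$, we use fresh randomness to draw $(X,U)\in\mathcal X\times\{\pm1\}^m$.

For $k=1,\dots,k^*$ in order, list $n_k$ distinct assignments of the coordinates in $Z_k\setminus\bigcup_{j<k}Z_j$, uniformly at random. With the coordinates already fixed, each assignment determines a cell $z$. Adopt the first with $\zeta_{(k,1),z}\ne0$, or the first in the list if there is none. Choose all remaining coordinates of $X$ uniformly. Finally, let $U(c)=\zeta_{c,X[Z_k]}$ if this is nonzero, and let $U(c)$ be a fair sign otherwise.

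The entries of $\zeta$ for component $k$ are independent of the earlier steps. By symmetry, the new coordinates are uniform, and independent of the earlier coordinates and of whether the search succeeded. Hence
$$\mathbb P\big(X[Z_k]=z,\ \zeta_{c,z}\ne0\big)=\frac{1-(1-\frac1{11n_k})^{n_k}}{D_k}\ge\frac1{12D_k}.\tag{16}$$
This also covers clocks with $y>1$, because then $n_k=1$ and no selection takes place.

Let $W_\zeta(x,u)$ be the density of $(X,U)$ given $\zeta$, relative to the uniform law. An assignment can be adopted only if it is listed, which has probability $n_ke^{-\ell_k}$. Thus $0\le W_\zeta\le B$.

**Step 4. Realizing the selector on states.** Define
$$a(\zeta)=\frac1{|\mathcal S|}\sum_sW_\zeta(x_s,u_s),\qquad\bar v(\zeta)=\frac1{|\mathcal S|}\sum_sW_\zeta(x_s,u_s)v_s.$$
For fixed $s$, the variables $\pi(s)$, $u_s$ and $\sigma(s)$ are independent and uniform. So, averaging over $(\sigma,\pi)$, the mean of $a(\zeta)$ is $1$ and the mean of $\bar v(\zeta)$ is the vector
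$$v^*(\zeta)_{c,z}=\nu_c\,\zeta_{c,z}\,\mathbb P(X[Z_k]=z\mid\zeta).$$
The choice of $X$ uses only the absolute values of the entries of $\zeta$. Hence $v^*(-\zeta)=-v^*(\zeta)$.

It follows that decided parameters contribute zero to $\mathbb E\langle\theta,v^*(\zeta)\rangle$. An undecided parameter has $\theta_{c,z}\zeta_{c,z}=\mathbf 1\{\zeta_{c,z}\ne0\}$. Since $\zeta$ and $\mathcal T$ are independent, (15) and (16) give
$$\mathbb E\langle\theta,v^*(\zeta)\rangle\ge\sum_c\nu_c/24=1/24.\tag{17}$$

Given $\zeta$, the summand at $s$ depends only on $\pi(s)$ and on $\sigma$ at $s$ and its $m$ shifts. Each summand is therefore independent of all but at most $(m+1)^2$ of the summands. This gives
$$\mathbb E(a-1)^2\le\frac{B^2(m+1)^2}{|\mathcal S|},\qquad\mathbb E\|\bar v-v^*\|_2^2\le\frac{4B^2(m+1)^2}{|\mathcal S|}.$$
By Cauchy–Schwarz,
$$\mathbb E|a-1|\le\tau/2,\qquad\mathbb E\|\bar v-v^*\|_1\le\tau,\qquad\tau:=2B(m+1)\sqrt{mD_1/|\mathcal S|}.\tag{18}$$
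Since $D_1\le|\mathcal S|^{1/2}$, we have $\tau\le2(b+1)^{3/2}|\mathcal S|^{-1/8}$. This is at most $1/1800$ when $S_0$ is large enough.

**Step 5. The contradiction.** Let $\mathrm{err}=\|\widehat F-F_\theta\|_\infty\le4$, and define
$$\Xi=\frac1{|\mathcal S|}\sum_s(W_\zeta-W_{-\zeta})(x_s,u_s)\big(F_\theta(s)-\widehat F(s)\big).$$
The part involving $\widehat F$ has mean zero, because $\zeta$ is symmetric and independent of $\mathcal T$. By (17) and (18),
$$\mathbb E\,\Xi=\mathbb E\langle\theta,\bar v(\zeta)-\bar v(-\zeta)\rangle\ge1/12-2\tau.$$
On the other hand, $|\Xi|\le\mathrm{err}\cdot(a(\zeta)+a(-\zeta))$, so (18) gives $\mathbb E\,\Xi\le2\,\mathbb E\,\mathrm{err}+4\tau$. Hence $\mathbb E\,\mathrm{err}\ge1/24-3\tau\ge1/25$.

But (9) gives $\mathbb E\,\mathrm{err}\le1/50+4e^{-16}<1/25$. Therefore (14) is false, and the lower bound on $G$ from Step 1 proves the lemma. ∎
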